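# Hardness of Approximating the Smallest State Aggregation for Discounted Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

State aggregation replaces a Markov Decision Process by a projected Bellman equation with one unknown per region. We study how few regions a polynomial-time method can guarantee on a tabular discounted model with horizon $H=1/(1-\gamma)$. We call a partition *certified* if it passes the stopping test of Progressive Disaggregation (Forghieri et al. 2024). We call it *accurate* if the solution of its equally weighted projected equation is close to the optimal value function. Binning the optimal values meets either requirement with $O(H)$ times the minimum number of regions. We prove that, unless P = NP, this ratio is optimal up to an absolute constant for every fixed, sufficiently large $H$, even with one action. If the tolerance may be exceeded by a factor $\lambda$, with $H/\lambda$ sufficiently large, the optimal ratio is $\Theta(H/\lambda)$. We prove this with one action for certified partitions and with two actions for accurate ones. Finally, we show how weights fitted to the optimal values, or a stopping test with two functions, avoid these lower bounds.

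## Introduction

A Markov Decision Process (MDP) with many states can be simplified by grouping states into regions and computing one value per region. The size of the resulting abstraction depends on the choice of the partition.

Forghieri et al. (2024) describe this choice as an open combinatorial problem and address it with Progressive Disaggregation Value Iteration (PDVI). Their algorithm splits regions until a computable error bound falls below a tolerance. They prove that it stops with an accurate value function, but do not compare its number of regions with the smallest possible number. One may therefore hope that better splitting rules, perhaps combined with merging, would give nearly minimal abstractions.

We determine, up to constant factors, how much any such improvement can guarantee. The classical baseline computes the optimal value function and bins it, using $O(H)$ times the minimum number of regions. Unless P = NP, no polynomial-time method improves on this order:

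- **The stopping test (Theorem 1).** For fixed large $H$ and one action, it is NP-hard to tell whether three regions pass the test of PDVI or $\Omega(H)$ regions are needed. Relaxing the tolerance by a factor $\lambda$ only reduces this to $\Omega(H/\lambda)$.
- **The true error, with two actions (Theorem 2).** The same gap holds when the test is replaced by the true error of the equally weighted projected equation. A sharper bound on that error would therefore not help. When $\gamma$ is part of the input, the gap grows to three regions against $|\mathcal S|^{1-\eta}$, for any fixed $\eta>0$.
- **The true error, with one action (Theorem 3).** For fixed large $H$, equal weights and an unrelaxed tolerance, it is NP-hard to tell six regions from $\Omega(H)$.

We first define the two partition problems and recall the upper bound. We then prove the three lower bounds. The last technical section gives two changes to the framework that remove the factor $H$ from the number of regions.

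**Related Works** Tsitsiklis and Van Roy (1996) bounded the aggregation error by $H$ times the largest variation of the optimal value within a region. Li and Bertsekas (2025) extend this bound and ask whether prior knowledge of the optimal values can be used to improve it through the choice of aggregate states. Van Roy (2006) showed that the weights within regions strongly affect the performance loss. Practical methods group states by residuals (Bertsekas and Castañón 1989), current values (Chen et al. 2021) or optimal values (Abel, Hershkowitz, and Littman 2016; Ferrer-Mestres et al. 2020). Yang, Cho, and Chadès (2026) search over bin widths, with a guarantee relative to that family of partitions.

Earlier hardness results for model reduction concern the preservation of the dynamics. Exact minimization is achieved by partition refinement (Dean and Givan 1997). Even-Dar and Mansour (2003) proved that finding a minimal $\epsilon$-equivalent MDP is NP-hard, and gave a bicriteria algorithm. Bacci et al. (2018) and Kiefer and Tang (2021) proved NP-hardness for approximate minimization of labelled Markov chains. Those criteria differ from ours, which constrain only values. Petrik and Zilberstein (2010) proved that minimizing the Bellman residual over given features is NP-hard. To our knowledge, no inapproximability result was known for the two problems studied here.

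## Problem Setup

**Markov Decision Processes** We consider finite MDPs $\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$ given by tables of rational numbers, with $0<\gamma<1$ and $H=1/(1-\gamma)$. All norms are sup-norms, and $x_+=\max(x,0)$. The optimal Bellman operator

$$(\mathcal T^*V)(s)=\max_{a\in\mathcal A}\Big(R(s,a)+\gamma\sum_{s'}T(s,a,s')V(s')\Big)$$

is a monotone $\gamma$-contraction. Its fixed point $V^*$ can be computed in polynomial time by linear programming (Puterman 2014).

**State Aggregation** Let $\mathcal P$ be a partition of $\mathcal S$. The projection $\Pi$ replaces a function by its mean on each region, with equal weights unless stated otherwise. We write $V_{\mathcal P}$ for the unique solution of $V=\Pi\mathcal T^*V$.

With one action, the value, $Q$-value and policy evaluation operators of Forghieri et al. coincide, and $V_{\mathcal P}$ is the value of the abstract MDP. Our one-action results thus concern all three operators.

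**The Stopping Test** Let $\operatorname{Span}_D V=\max_D V-\min_D V$. For $V$ constant on each region, set

$$\mathcal B(V,\mathcal P)=H\Big(\max_{D\in\mathcal P}\operatorname{Span}_D(\mathcal T^*V)+\|V-\Pi\mathcal T^*V\|\Big).$$

This is the bound in Theorem 1 of Forghieri et al. PDVI with precision $\epsilon$ stops when $\mathcal B\le 2H\epsilon$. Contraction and the triangle inequality give, for any weights,

$$\|V-V^*\|\le H\|V-\mathcal T^*V\|\le\mathcal B(V,\mathcal P)\le 3H\|V-\mathcal T^*V\|. \tag{1}$$

**Definition 1** (Partition problems). *A partition $\mathcal P$ is* $\delta$-certified *if $\mathcal B(V,\mathcal P)\le\delta$ for some $V$ constant on its regions. It is* $\delta$-accurate *if $\|V_{\mathcal P}-V^*\|\le\delta$. The smallest sizes of such partitions are $K_{\rm cert}(\delta)$ and $K_{\rm acc}(\delta)$.*

For either problem, an algorithm has *slack* $\lambda\ge1$ and *ratio* $\rho$ if it always returns a partition that meets the tolerance $\lambda\delta$ with at most $\rho K(\delta)$ regions. NP-hardness of distinguishing $K(1)\le k$ from $K(\lambda)\ge\rho k$ excludes polynomial-time algorithms with slack $\lambda$ and ratio below $\rho$, unless P = NP.

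## Aggregation by Optimal Values

We begin with the upper bound, which follows from the argument of Tsitsiklis and Van Roy (1996). Let $N(\delta)$ be the least number of closed intervals of length $2\delta$ that cover the values of $V^*$. Both $K_{\rm cert}(\delta)$ and $K_{\rm acc}(\delta)$ are at least $N(\delta)$.

**Proposition 1.** *For rational $\lambda\ge1$ and $\delta>0$, one can compute in polynomial time a $\lambda\delta$-accurate partition with at most $\lceil 2H/\lambda\rceil N(\delta)$ regions, and a $\lambda\delta$-certified partition with at most $\lceil 6H/\lambda\rceil N(\delta)$ regions.*

*Proof.* Compute $V^*$ and greedily cover its values by the fewest intervals of length $w$. This gives at most $\lceil2\delta/w\rceil N(\delta)$ regions. The identity

$$V_{\mathcal P}-V^*=(\Pi\mathcal T^*V_{\mathcal P}-\Pi\mathcal T^*V^*)+(\Pi V^*-V^*)$$

gives $\|V_{\mathcal P}-V^*\|\le Hw$. Take $w=\lambda\delta/H$ for the first claim.

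The function $V$ given by the interval midpoints satisfies $\|V-\mathcal T^*V\|\le(1+\gamma)w/2\le w$. By (1), taking $w=\lambda\delta/(3H)$ gives the second claim. □

## Lower Bound for Certified Partitions

The next theorem applies to every polynomial-time method that uses the stopping test of PDVI, however it splits or merges regions.

**Theorem 1** (Stopping test). *Fix an integer $k\ge3$ and rationals $\lambda\ge1$ and $H>1800\lambda$. For one-action MDPs with horizon $H$, it is NP-hard to distinguish*

$$K_{\rm cert}(1)\le k\qquad\text{from}\qquad K_{\rm cert}(\lambda)\ge\frac{kH}{1800\lambda}.$$

The test constrains absorbing states only weakly, so their values can store a solution of a combinatorial problem. We add states that turn any inconsistency in this solution into many distinct values of $\mathcal T^*V$.

**Label Cover** An instance consists of a bipartite graph on $U\sqcup W$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $(u,v)\in U\times W$. A labeling $\sigma$ satisfies this edge if $\pi_{uv}(\sigma(u))=\sigma(v)$.

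For every $\eta>0$, there is a fixed alphabet for which it is NP-hard to distinguish the following cases (Arora et al. 1998; Raz 1998). In a *positive* instance, some labeling satisfies every edge. In a *negative* instance, every labeling satisfies less than a fraction $\eta$ of the edges. We take $\eta=1/(10H)$.

We use the long code of Bellare, Goldreich, and Sudan (1998). Decoding it to short lists of labels is standard; see, for example, Austrin, Guruswami, and Håstad (2017). Here the lists come from a gap in the range of a value function.

**Construction** Create absorbing states with reward zero: a state $o$, and a state $(u,B)$ for each $u\in U\cup W$ and each nonempty $B\subseteq\Sigma$. Write $(u,\emptyset)=o$. A *triple* is one of the following:

- $((u,B_1),(u,B_2),(u,B_3))$, where $\Sigma=B_1\sqcup B_2\sqcup B_3$ and parts may be empty;
- $((u,\pi_{uv}^{-1}(B)),(v,\Sigma\setminus B),o)$, where $(u,v)$ is an edge and $B\subseteq\Sigma$.

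Let $M=\lceil3H\rceil$. Create a *probe* state for each absorbing state $x$, each triple $\tau=(x_1,x_2,x_3)$, each $t\in\{0,1/M,\dots,1\}$ and each $j\in\{0,\dots,k-3\}$. It has reward $\gamma(j/2-t/6)$. It moves to $x$ with probability $1/2$, to each $x_i$ with probability $t/6$, and to $o$ with probability $(1-t)/2$. Probabilities add when these states coincide. For fixed $H$ and $k$, the construction takes polynomial time.

For any $V$, put $f=V-V(o)$ and $\operatorname{dev}(\tau)=f(x_1)+f(x_2)+f(x_3)-1$. At a probe,

$$\mathcal T^*V=\gamma V(o)+\frac\gamma2\Big(j+f(x)+\frac t3\operatorname{dev}(\tau)\Big). \tag{2}$$

**Lemma 1.** *Suppose the instance is negative and $\|V-\mathcal T^*V\|\le w:=\lambda/H$. Let $\Delta=\max_\tau|\operatorname{dev}(\tau)|$ and $g=\max(5\Delta,w)$. Then $|f|\le2\lambda$ on absorbing states. Moreover, every open interval of length $g$ in $[0,1/2]$ contains $f(x)$ for some absorbing state $x$.*

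*Proof.* At an absorbing state the absolute residual is $|V(x)|/H$. Hence $|V(x)|\le\lambda$, which proves the first claim.

Write $f_u(B)=f((u,B))$. Subtracting the deviations of two triples gives

$$|f_u(B\cup B')-f_u(B)-f_u(B')|\le2\Delta\quad\text{for disjoint }B,B', \tag{3}$$

$$|f_u(\pi_{uv}^{-1}(B))-f_v(B)|\le2\Delta\quad\text{for each edge }(u,v). \tag{4}$$

Suppose $(\theta,\theta+g)\subseteq[0,1/2]$ contains no value $f(x)$. Call $B$ *low at $u$* if $f_u(B)\le\theta$, and *high at $u$* if $f_u(B)\ge\theta+g$. Every set is low or high, and the empty set is low. Since $\Delta\le1/10$, we have $f_u(\Sigma)\ge9/10$, so $\Sigma$ is high.

For each $v\in W$, add labels one at a time to find a low set $B_v$ and a label $j_v$ such that $B_v\cup\{j_v\}$ is high. For each $u\in U$, define

$$L_u=\{i\in\Sigma:f_u(\{i\})\ge g-2\Delta\}.$$

By (3), $2\lambda\ge f_u(L_u)\ge|L_u|(g-4\Delta)\ge|L_u|w/5$. Thus $|L_u|\le10H$.

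Consider an edge $(u,v)$. By (4) and $2\Delta<g$, the set $\pi_{uv}^{-1}(B_v)$ is low at $u$, while $\pi_{uv}^{-1}(B_v\cup\{j_v\})$ is high at $u$. Add the labels of $\pi_{uv}^{-1}(\{j_v\})$ to the first set one at a time. Some label $i$ turns a low set into a high one, and (3) gives $i\in L_u$.

Now label each $v$ by $j_v$, and each nonisolated $u$ by a uniform element of $L_u$. Every edge is satisfied with probability at least $1/(10H)$. This contradicts the instance being negative. □

*Proof of Theorem 1.* Suppose $\sigma$ satisfies every edge. Set $V((u,B))=\mathbb 1_{\sigma(u)\in B}$, so that $V(o)=0$ and every deviation vanishes. Set $V=\mathcal T^*V$ on probes. By (2), their values lie in $\{0,\gamma/2,\dots,(k-2)\gamma/2\}$.

Put the absorbing states of value $1$ in one region, and group all other states by value. There are at most $k$ regions, and $\mathcal T^*V$ is constant on each. The residual is $1/H$ on the first region and zero elsewhere. Hence $\mathcal B(V,\mathcal P)=1$.

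Now suppose the instance is negative and $\mathcal B(V,\mathcal P)\le\lambda$. By (1), Lemma 1 applies. Fix $\tau$ with $|\operatorname{dev}(\tau)|=\Delta$. Let $Y$ be the set of reals within distance $w$ of one of the numbers

$$f(x)+t\operatorname{dev}(\tau)/3,\qquad x\text{ absorbing},\quad t\in\{0,1/M,\dots,1\}.$$

Since $\Delta\le6\lambda+1\le7\lambda$, consecutive values of $t$ give numbers at most $w$ apart. So $Y$ contains an interval of length $\max(\Delta/3,w)\ge g/15$ starting at each $f(x)$, always in the same direction.

Take the point $f(o)=0$. For each integer $1\le i\le\lfloor1/(4g)\rfloor$, also take a point $f(x)\in((2i-1)g,2ig)$, which exists by Lemma 1. With $g'=\min(g,1/4)$, we obtain at least $1/(4g')$ points of $[0,1/2]$, pairwise more than $g$ apart. The intervals of length $g'/15$ starting at these points are disjoint. Their union $Y_0\subseteq Y$ has length at least $1/60$ and lies in $[-1/60,31/60]$.

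The translates $j+Y_0$, for $0\le j\le k-3$, are therefore disjoint. By (2), each of their points is within $w+2w/\gamma\le5w$ of a number $\frac2\gamma(V(s)-\gamma V(o))$, where $s$ is a probe. There are at most $|\mathcal P|$ such numbers. Thus $10w|\mathcal P|\ge(k-2)/60$, and $k-2\ge k/3$ completes the proof. □

Neither case depends on the weights within regions, so Theorem 1 holds even when the algorithm may choose them.

## Lower Bounds for Accurate Partitions

We now judge a partition by its true error. In both constructions we prescribe a function $z$, called the *height*, and choose rewards so that $V^*=z$, as in potential-based shaping (Ng, Harada, and Russell 1999). The *displacement* of a partition is $d=\Pi z-z$. It sums to zero on every region.

**Two Actions** With two actions, the lower bound matches Proposition 1 in both the horizon and the slack.

**Theorem 2** (True error, two actions). *There is an absolute constant $C$ with the following property. Fix an integer $k\ge3$ and rationals $\lambda\ge1$ and $H>C\lambda$. For two-action MDPs with horizon $H$, it is NP-hard to distinguish*

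$$K_{\rm acc}(1)\le k\qquad\text{from}\qquad K_{\rm acc}(\lambda)\ge\frac{kH}{C\lambda}.$$

*If $\gamma$ is part of the input, then for fixed $\lambda\ge1$ and $0<\eta<1$ it is NP-hard, with two actions, to distinguish $K_{\rm acc}(1)\le3$ from $K_{\rm acc}(\lambda)\ge|\mathcal S|^{1-\eta}$.*

We first show how to impose linear inequalities on the displacement. A *test* is a probability vector $p$ with a threshold $c\ge0$. Its *violation* is $(p\cdot d-c)_+$. A bar denotes the mean over $\mathcal S$.

**Lemma 2.** *Let $\gamma\ge1/2$, and attach a test $(p_s,c_s)$ to each state. Let the first action at $s$ move to a uniform state, with reward $z(s)-\gamma\bar z$. Let the second move according to $p_s$, with reward $z(s)-\gamma(p_s\cdot z+c_s)$. Then $V^*=z$. If $\Phi$ is the mean violation for a partition $\mathcal P$, then*

$$\|V_{\mathcal P}-V^*\|\ge H\Phi/3.$$

*If $\Phi=0$, then $V_{\mathcal P}-V^*=d$.*

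*Proof.* For every function $e$,

$$\mathcal T^*(z+e)(s)=z(s)+\gamma\max\{\bar e,\ p_s\cdot e-c_s\}.$$

Taking $e=0$ gives $V^*=z$. If $\Phi=0$, taking $e=d$ gives $\mathcal T^*\Pi z=z$, so $V_{\mathcal P}=\Pi z$.

In general, let $e=V_{\mathcal P}-z$ and $\psi(s)=\gamma(p_s\cdot e-\bar e-c_s)_+$. The projected equation reads $e=d+\gamma\bar e+\Pi\psi$. Averaging gives $\bar e=H\bar\psi$, and hence

$$e-\bar e=d+\Pi\psi-\bar\psi\ge d-\bar\psi.$$

It follows that $(p_s\cdot d-c_s)_+\le\psi(s)/\gamma+\bar\psi$. Averaging again gives $\Phi\le3\bar\psi\le3\|e\|/H$. □

We apply the lemma to a ladder of close values. The tests allow the ladder to be compressed only if certain anchor states are lowered, and lowering them requires a large independent set.

*Proof of Theorem 2.* There is a rational $\kappa>0$ for which the following is NP-hard. Given a graph with $3m$ vertices and maximum degree at most $6$, distinguish whether it has an independent set of size $m$ or none larger than $(1-\kappa)m$. This follows from the gap version of 3SAT with five occurrences per variable (Feige 1998). One takes a vertex for each literal occurrence, and joins occurrences that share a clause or are opposite.

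*Construction.* Let $C=240000/\kappa$, $\ell=k-2$, $b=2\lambda+3$ and $M=\lfloor\kappa\ell H/(20000\lambda)\rfloor\ge1$. The states are:

- the vertices, at height $0$;
- $m$ *anchors*, at height $2$;
- $M$ *rungs*, at heights $b+i\ell/M$ for $1\le i\le M$;
- one *host* at height $b+\ell$ for each copy of each test below, to which that test is attached.

| Test | For each | Copies |
|---|---|---|
| $d(v)\le1$ | vertex $v$ | $M$ |
| $(d(u)+d(v))/2\le1/2$ | edge $uv$ | $M$ |
| $\frac1{3m}\sum_vd(v)\le1/3$ | (a single test) | $mM$ |
| $(d(a)+d(i))/2\le0$ | anchor $a$ and rung $i$ | $1$ |

The other states receive the test $\bar d\le0$, which always holds. Apply Lemma 2. There are at most $14mM$ hosts, so $|\mathcal S|\le19mM$.

*Positive case.* Let $I$ be independent with $|I|=m$. Form one region from $I$ and the anchors, and another from the remaining vertices. Group rungs and hosts by the $\ell$ height intervals $(b+j-1,b+j]$.

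Then $d=1$ on $I$, $d=0$ on the other vertices, $d=-1$ on anchors, and $|d|\le1$ everywhere. All tests hold. By Lemma 2, this partition into at most $k$ regions is $1$-accurate.

*Negative case.* Let $\mathcal P$ be $\lambda$-accurate, and put $w=\lambda/H$. Heights within a region differ by at most $2\lambda$, so vertices and anchors share no region with rungs or hosts. Write $y_v=d(v)\in[0,2)$ and

$$E_1=\sum_v(y_v-1)_+,\qquad E_2=\sum_{uv}(y_u+y_v-1)_+,$$

$$E_3=\Big(\sum_vy_v-m\Big)_+,\qquad E_4=\frac1M\sum_{a,i}(d(a)+d(i))_+.$$

The total violation is $M(E_1+E_2/2+E_3/3+E_4/2)$. By Lemma 2 it is at most $3w|\mathcal S|$, so

$$E:=E_1+E_2+E_3+E_4\le171wm. \tag{5}$$

Call an anchor *high* if its region has mean height greater than $3/2$. We show that many anchors are high. A region with $n\ge1$ vertices and mean height $y$ contains exactly $ny/(2-y)$ anchors. For $0\le y\le3/2$,

$$\frac y{2-y}\le\frac34y+\frac14\mathbb 1_{y>2/3}+4(y-1)_+. \tag{6}$$

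Indeed, the left side is at most $3y/4$ on $[0,2/3]$, at most $y$ on $[2/3,1]$, and at most $1+4(y-1)$ on $[1,3/2]$.

Let $J=\{v:y_v>2/3\}$. Each edge within $J$ contributes more than $1/3$ to $E_2$. Deleting one endpoint of each such edge leaves an independent set, so $|J|\le(1-\kappa)m+3E_2$. Summing (6), the number of anchors that are not high is at most

$$\tfrac34(m+E_3)+\tfrac14|J|+4E_1\le(1-\kappa/4)m+4E\le(1-\kappa/8)m.$$

The last step uses (5) and $w<1/C$. Thus at least $\kappa m/8$ anchors are high. Since $d$ sums to zero on each region,

$$\sum_{a\text{ high}}|d(a)|=\sum_{v:\,y_v>3/2}y_v\le3E_1.$$

Sum the inequality $d(i)_+\le(d(a)+d(i))_++|d(a)|$ over high anchors, and average over rungs. This gives

$$\frac1M\sum_id(i)_+\le\frac{8(E_4+3E_1)}{\kappa m}\le\frac{4104\,w}\kappa. \tag{7}$$

If a region contains $j\ge1$ rungs, its lowest rung has displacement at least $(j-1)\ell/(2M)$, because hosts can only raise the mean. If $|\mathcal P|\le M/2$, the left side of (7) is therefore at least $\ell/(4M)\ge5000w/\kappa$, a contradiction. Hence $|\mathcal P|>M/2\ge kH/(C\lambda)$.

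For the last claim, take $k=3$ and an integer $H>C\lambda$, polynomial in $m$, such that $M\ge(38m)^{1/\eta}$. The construction remains polynomial, and $|\mathcal S|^{1-\eta}\le19mM^{1-\eta}\le M/2$. □

**One Action** Without slack, the factor $H$ is already unavoidable for policy evaluation.

**Theorem 3** (True error, one action). *There is an absolute constant $C'$ with the following property. Fix an integer $k\ge6$ and a rational $H>C'$. For one-action MDPs with horizon $H$, it is NP-hard to distinguish $K_{\rm acc}(1)\le k$ from $K_{\rm acc}(1)\ge kH/C'$.*

Tests are no longer available. Instead, we use a ladder on which every coarse aggregation creates an upward bias.

**Lemma 3.** *For $1\le i\le M$, let rung $i$ consist of $2^i$ states of height $i\rho$, where $\rho>0$. Give each of them probability $p(s)=2^{-i}/M$. Every partition of these states satisfies $p\cdot d\ge0$. If it has at most $M/8$ regions, then $p\cdot d\ge\rho/8$.*

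*Proof.* For a region $D$,

$$\sum_{s\in D}p(s)d(s)=\frac1{|D|}\sum_{\substack{s,s'\in D\\z(s')>z(s)}}(p(s)-p(s'))(z(s')-z(s)),$$

and each summand is at least $p(s)\rho/2$. This proves the first claim.

Call a state $s$ of rung $i$ *crowded* if its region $D$ has at least $2^{i+2}$ states. At least half of $D$ then lies above $s$, so $s$ contributes at least $p(s)\rho/4$ to the right side. A state that is not crowded has $p(s)<4/(M|D|)$. Such states have total probability at most $4/M$ per region. With at most $M/8$ regions, the crowded states therefore have total probability at least $1/2$. □

In the reduction, a large cut creates a downward bias that can cancel the bias of the ladder.

*Proof of Theorem 3.* There are rationals $0<\beta<\alpha\le1$ for which the following is NP-hard (Berman and Karpinski 1999). Given a multigraph with $m$ edges and maximum degree at most $3$, distinguish whether some cut has at least $\alpha m$ edges or every cut has at most $\beta m$. We delete isolated vertices, leaving at most $2m$ vertices.

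*Construction.* Fix an integer $L\ge10$ with $2\alpha(1-3/L)^3\ge\alpha+\beta$. Define the absolute constants

$$c=\frac{2\beta}{3L},\qquad h=\frac{\alpha-\beta}{6L},\qquad\delta=1-c,\qquad C'=\frac{4800}h.$$

Let $\ell=k-5$, $M=\lfloor\ell hH/50\rfloor$ and $q=\lceil H/h\rceil$. We work with tolerance $\delta$. Dividing the rewards by $\delta$ then gives the statement. There are four blocks of states.

- The *cut block* contains the vertices at height $0$, $Lm$ *sources* at height $1$, and $Lm$ *sinks* at height $-1$. A vertex follows each incident edge with probability $1/3$ and otherwise stays in place. Sources and sinks move to the hub.
- The *gate* contains $q$ *entries* at height $0$, which move to the hub, and $q$ *ports* at height $c$, which move to a uniform source.
- The *ladder* is that of Lemma 3, with $\rho=\ell h/M$. Its states move to the hub.
- The *hub* is a single state $o$. With probability $1/2$ it moves to a uniform entry. Otherwise it moves to the ladder according to $p$.

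To define $z$, add a constant to the heights in each block so that different blocks are more than $2$ apart. Let $T$ be the transition matrix and take rewards $z-\gamma Tz$. For fixed $k$ and $H$, the ladder has constant size and the reduction is polynomial.

We have $V^*=z$, and $e=V_{\mathcal P}-z$ is the unique solution of

$$e=d+\gamma\Pi Te. \tag{8}$$

In particular, $e-\gamma Te$ sums to zero on each region. We also use the following identity, valid for any function $x$ and any vertex set $X$:

$$\sum_{u\in X}(x-\gamma Tx)(u)=\frac1H\sum_{u\in X}x(u)+\frac\gamma3\sum_{\substack{uv\text{ edge}\\u\in X,\ v\notin X}}(x(u)-x(v)). \tag{9}$$

*Negative case.* Let $\mathcal P$ be $\delta$-accurate, so that $\|e\|<1$. No region meets two blocks, and no region contains both a source and a sink.

Let $X$ be the set of vertices that share a region with a source, and let $e_{\rm src}$ be the mean error on sources. Sum $e-\gamma Te$ over the regions containing sources. By (9),

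$$Lm\,(\gamma e(o)-e_{\rm src})\le2m/H+2\beta m/3.$$

Hence $e_{\rm src}\ge e(o)-c-2/H$. If ports form a fraction $t$ of the region of an entry, (8) gives that entry the error

$$tc+\gamma\big((1-t)e(o)+t\,e_{\rm src}\big)\ge e(o)-3/H.$$

On the ladder, $p\cdot e=p\cdot d+\gamma e(o)\ge p\cdot d+e(o)-1/H$. At the hub, $e(o)=\gamma(Te)(o)$. Combining these relations,

$$e(o)+\frac1H\ge(Te)(o)\ge e(o)+\frac{p\cdot d}2-\frac2H.$$

Thus $p\cdot d\le6/H<\rho/8$. Lemma 3 gives $|\mathcal P|>M/8\ge kH/C'$.

*Positive case.* Let $(X,Y)$ be a cut with $\chi\ge\alpha m$ edges. Use the following regions, omitting any that are empty:

- the hub;
- $X$ with the sources, and $Y$ with the sinks;
- all entries with $j$ ports, where $j$ is chosen below, and the remaining ports;
- the $\ell$ parts of the ladder with heights in $((i-1)h,ih]$, for $1\le i\le\ell$.

There are at most $k$ regions. Let $x$ be the unique function that vanishes at $o$ and satisfies (8) at all other states. Contraction gives

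$$\|e-x\|\le H|(Tx)(o)|. \tag{10}$$

On the ladder, $x=d$. Hence $|x|\le h$ there, and $0\le p\cdot x\le h$.

The function $z+x$ is constant on regions. Write $x=v_1$ on $X$ and $x=-v_2$ on $Y$, so that $x=v_1-1$ on sources and $x=1-v_2$ on sinks. The numbers $v_1,v_2$ do not depend on $j$. By (8), each is an average of ones and of numbers of absolute value at most $\gamma\max(|v_1|,|v_2|)$. Thus $|v_i|\le1$. Summing over the region of the sources and using (9),

$$Lm(1-v_1)=\frac{|X|v_1}H+\frac{\gamma\chi}3(v_1+v_2).$$

The symmetric identity holds for $v_2$. The right side is at most $3m$, so $v_i\ge1-3/L$. Substituting this bound back, and using $\gamma\ge1-3/L$, gives

$$\gamma(1-v_i)\ge\frac{2\alpha(1-3/L)^3}{3L}\ge c+2h. \tag{11}$$

On entries, $x=t\,(c-\gamma(1-v_1))$ with $t=j/(q+j)$. On the ports in the same region, $x$ is smaller by $c$. On the other ports, $x=-\gamma(1-v_1)$. So $|x|\le4/L$ away from the vertices, and (11) gives $\|x\|\le1-c-2h$.

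As $j$ increases from $0$ to $q$, the value of $x$ on entries goes from $0$ to at most $-h$, in steps of at most $1/q$. Choose $j$ so that this value is within $1/q$ of $-p\cdot x$. Then $|(Tx)(o)|\le1/(2q)$. By (10), $\|e\|\le1-c-2h+h/2\le\delta$. □

## Avoiding the Lower Bounds

Theorems 2 and 3 use equal weights. Theorem 1 uses a test based on a single function. We show that both features matter.

**Fitted Weights** If the weights may depend on $V^*$, exactly $N(\delta)$ regions are needed for accuracy $\delta$.

**Proposition 2.** *Suppose $\operatorname{Span}_DV^*\le2\delta$ on every region $D$. There are weights, supported on at most two states per region, for which the solution of the projected equation is within $\delta$ of $V^*$.*

*Proof.* Let $I_D=[\max_DV^*-\delta,\ \min_DV^*+\delta]$, and let $m_D$ be its midpoint. For piecewise constant $V$, define $FV$ on $D$ as the point of

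$$J_D=[\min_D\mathcal T^*V,\ \max_D\mathcal T^*V]$$

nearest to $m_D$. This point is the median of $m_D$ and the endpoints of $J_D$, so $F$ is a $\gamma$-contraction.

If $\|V-V^*\|\le\delta$, then $\max J_D\ge\min I_D$ and $\min J_D\le\max I_D$. The two intervals meet, so the value of $FV$ on $D$ lies in $I_D$. Therefore the fixed point $V$ of $F$ is within $\delta$ of $V^*$. On each region it is a convex combination of two entries of $\mathcal T^*V$. Take the coefficients as weights. □

**A Test with Two Functions** One can also certify separate lower and upper bounds, as in bounded-parameter MDPs (Givan, Leach, and Dean 2000). Each bound can be found by monotone lifting, in the manner of Jurdziński (2000).

**Proposition 3.** *Given $k$ and $\delta$ with $K_{\rm cert}(\delta)\le k$, one can compute functions $V^-$ and $V^+$, each with at most $k$ values, such that*

$$V^-\le\mathcal T^*V^-,\qquad\mathcal T^*V^+\le V^+,\qquad V^+-V^-\le4\delta.$$

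*The running time is $(20H)^k$ times a polynomial in the input size and $k$. The joint level sets of $V^-$ and $V^+$ form a partition with at most $k^2$ regions that is $4\delta$-accurate for all weights.*

*Proof.* Round a certifying function to the nearest multiples of $\delta/H$. The result $W$ has at most $k$ values and satisfies $\|W-\mathcal T^*W\|\le2\delta/H$. Hence $W-2\delta$ and $W+2\delta$ satisfy the required inequalities, and $\|W-V^*\|\le2\delta$.

Since $N(\delta)\le k$, at most $7kH$ multiples of $\delta/H$ lie within $2\delta$ of a value of $V^*$. Enumerate the nonempty sets $\Lambda$ of at most $k$ such multiples. There are at most $(20H)^k$ of them.

For each $\Lambda$, start with $V^+\equiv\min\Lambda+2\delta$. While $(\mathcal T^*V^+)(s)>V^+(s)$ at some state, raise $V^+(s)$ to the next element of $\Lambda+2\delta$. Abandon $\Lambda$ if there is no such element. This takes at most $k|\mathcal S|$ steps. Compute $V^-$ symmetrically, moving down through $\Lambda-2\delta$. Return the first pair with $V^+-V^-\le4\delta$.

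Suppose $\Lambda$ is the range of $W$. Then $V^+\le W+2\delta$ throughout, because a state is raised only when

$$V^+(s)<(\mathcal T^*V^+)(s)\le\mathcal T^*(W+2\delta)(s)\le W(s)+2\delta.$$

Similarly, $V^-\ge W-2\delta$ throughout. So this choice of $\Lambda$ succeeds.

On the joint partition, $\Pi\mathcal T^*V^+\le V^+$ and $\Pi\mathcal T^*V^-\ge V^-$ for all weights. Iterating the monotone contractions $\mathcal T^*$ and $\Pi\mathcal T^*$ places both $V^*$ and $V_{\mathcal P}$ between $V^-$ and $V^+$. □

For example, fix a large $H$ and suppose three regions pass the test of PDVI at tolerance $\delta$. By Theorem 1, it is NP-hard to find fewer than $H/2400$ regions, together with a function on them, that pass this test at tolerance $4\delta$. Proposition 3 finds nine regions and a proof of accuracy $4\delta$ in polynomial time.

## Conclusion

Unless P = NP, the best polynomial-time approximation ratio for the number of regions is of order $1/(1-\gamma)$. This holds both for the stopping test of Progressive Disaggregation and for the true error of equally weighted aggregation. Better splitting or merging rules cannot guarantee more, even with knowledge of $V^*$. Changing the weights or the form of the test can remove this factor.

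These are worst-case results about value error, and they do not address policy loss or typical benchmarks. We have not optimized the constants. Two questions remain open: whether Theorem 3 holds with arbitrary slack, and whether Proposition 3 can be achieved in time polynomial in $k$.
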